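# Rounding Remembers: Replay Lower Bounds for Quantized Federated Unlearning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quantized federated learning (Q-FL) rounds the global model in every iteration. Its unlearning algorithm, Exact-Fun, replays all remaining iterations once a deletion changes a rounded model. Gradient descent on a strongly convex loss forgets its past geometrically, so most of this replay looks avoidable. We prove that in the worst case none of it is. For every coordinatewise rounding to a fixed grid, with or without sub-Gaussian noise, there are smooth losses with condition number arbitrarily close to one on which unlearning $T$ iterations takes $T-1$ communication rounds. This holds even for approximate unlearning, provided that $T$ and the number of queried points, precomputation included, are at most $e^{c\Lambda}$. The exponent $\Lambda$ is linear in the dimension. It is optimal up to a constant factor for nearest, stochastic and Gaussian rounding when the gradient step contracts by a factor of at least four. Over such horizons, unbiased rounding also destroys privacy amplification by iteration: a sample of very small influence can become visible in the last iterate.**

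***Index Terms*—federated learning, machine unlearning, quantization, lower bounds, privacy amplification**

## I. Introduction

A service that honors a deletion request must also remove the influence of the deleted data from its models. In federated learning, the expensive part of this task is calling the remaining clients back. Xiong, Li, Li and Cai [1] address it by quantization. Their Q-FL algorithm rounds each aggregated model to the grid $\alpha\mathbb Z^d$. Their Exact-Fun algorithm checks whether a deletion changes a rounded model, and retrains from the first change to the end. They analyze how often retraining happens, which leaves a second question. *When it happens, how much of the training must be repeated?*

Under their assumptions, the natural answer is a logarithmic number of iterations. A gradient step is a contraction, and noisy contractions forget their starting point. The additive noise model of rounding used in [1] gives exactly this answer.

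We show that the answer for actual rounding is exponential in the dimension. The reason is that $\|z\|_1\le\|z\|_2^2$ for integer vectors $z$. A small shift in many coordinates therefore becomes a much longer displacement after rounding, and this gain can outweigh the contraction. Let $\rho<1$ be the contraction factor of the gradient step. Our contributions are as follows.

- For coordinatewise rounding with sub-Gaussian noise, every procedure needs $T-1$ rounds in the worst case, if $T$ and its query budget are at most $e^{c\Lambda}$ (Theorem 1 and Table I). Exact-Fun attains this number.
- For unbiased rounding and $T\le e^{c\Lambda}$, a strongly convex loss can accumulate the evidence about one sample over all $T$ iterations (Theorem 2). For Gaussian rounding, this matches the composition bound.
- For $\rho\le1/4$, the first three exponents in Table I are optimal up to constants (Theorem 3). The matching procedure is exact for nearest rounding and approximate for the other two rules.
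- On a quadratic loss with randomly shifted grids, the retrained run typically does not rejoin the stored run for $e^{\Omega(\rho^2d)}$ iterations, if both use the same shifts (Theorem 4).

**TABLE I: Memory exponents. The noise level $s$ is measured in grid steps.**

| Rounding rule | $\Lambda$ |
|---|---|
| Nearest (the rule of Q-FL) | $d$ |
| Stochastic | $\rho^2d$ |
| Gaussian, $s\ge1$ | $\rho^4d/(1+s)^2$ |
| Any other rule of Section III | $\rho^4d/(1+s)^2$ (lower bound only) |

Section II reviews earlier work and Section III fixes the setting. Section IV proves the main bounds, Section V treats the quadratic example, and Section VI concludes.

## II. Related Works

Exact unlearning by quantization goes back to Ginart *et al.* [2]. Ullah *et al.* [3], [4] use total variation stability and coupling, and also recompute the rest of the run when the coupling fails. Recent exact methods cover zeroth-order federated training [5] and quantized sufficient statistics [6]. Known lower bounds concern utility [7], memory [8], or local update rules such as gradient ascent [9]. Theorem 1 concerns adaptive rounds, and it allows arbitrary update rules, unlimited memory and exponential precomputation.

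Approximate unlearning for strongly convex losses often relies on contraction [10], [11]. So do bounds on last-iterate privacy that stay bounded as $T$ grows [12]–[14]. These results use continuous noise, while federated and low-precision systems use discrete noise or rounded iterates [15], [16]. The closest predecessor of Theorem 2 is due to Annamalai [17], who defeats last-iterate amplification with a *non-convex* loss that stores the history of training. We show that rounding permits such storage at any condition number above one.

Roundoff is known to be able to alter the ergodic behavior of Markov chains [18]. Li *et al.* [19] show that training with stochastic rounding mixes slowly as the step size vanishes. Our step size is fixed, and the slowdown comes from the dimension. To our knowledge, the bounds below are new.

We borrow several tools. Smooth interpolation is due to Wells [20] and Le Gruyer [21]. Hiding one link of a chain per round is a standard argument in parallel optimization [22]. Storing a real number along a long curve is an idea of Shannon [23]. The geometric effect we exploit is the failure of dimension-free Euclidean concentration for discrete product measures; see [24]. Section V uses Kashin's splitting [25].

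## III. Preliminary

Clients hold disjoint datasets whose union $\mathcal D$ has $n$ samples. The dimension $d$ is even, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences. As in [1], the server aggregates one local gradient step per client and rounds the result:

$$\hat w^{t+1}=q\big(g_{\mathcal D}(\hat w^t)\big),\qquad g_{\mathcal D}(w)=w-\frac{\eta}{|\mathcal D|}\sum_{z\in\mathcal D}\nabla l(w,z).\tag{1}$$

We make two assumptions.

1) (Regular Losses) For some $\rho\in(0,1)$, every loss is $(1-\rho)/\eta$-strongly convex and has a $(1+\rho)/\eta$-Lipschitz gradient. Equivalently, it has the form $(\frac12\|w\|^2-\psi(w))/\eta$ with $\nabla\psi$ being $\rho$-Lipschitz. We call such a loss *$\rho$-regular*. The map $g_{\mathcal D}$ is then a $\rho$-contraction. Gradients are bounded on bounded sets, and we do not fix that bound in advance.

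2) (Rounding Rule) Independently in each coordinate and iteration,

$$q(x)=\alpha\lfloor x/\alpha+V+Z\rfloor.\tag{2}$$

Here $V\in[0,1]$ and $Z$ are independent, and $\mathbb Ee^{uZ}\le e^{u^2s^2/2}$ for all real $u$.

*Nearest rounding* has $V=1/2$ and $Z=0$. If $V$ is uniform, then $\mathbb Eq(x)=x$ and we call the rule *unbiased*. Examples are *stochastic rounding* ($Z=0$), *Gaussian rounding* ($Z\sim N(0,s^2)$), and stochastic rounding followed by discrete Gaussian noise.

In all proofs we rescale so that $\alpha=1$. Then $q(x)-x-Z\in[-1,1]$. Hence $q(x)-\mathbb Eq(x)$ is sub-Gaussian with parameter $1+s$, and $\mathbb E(q(x)-x)^2\le(1+s)^2$.

For comparison, replace $q$ by additive noise. Couple two runs by sharing the noise in every iteration but the last. This gives two bounds on the total variation (TV) distance between the final models.

- With noise uniform on $[-\alpha/2,\alpha/2]^d$, runs that start $D_0\alpha$ apart are within $\sqrt d\,\rho^rD_0$ after $r$ iterations.
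- With noise $N(0,s^2\alpha^2I)$, runs whose step maps differ by at most $\varepsilon\alpha$ are within $\varepsilon/((1-\rho)s)$ for every $T$.

Theorems 1 and 2 show that neither kind of bound survives on a fixed grid.

## IV. Limits of Quantized Federated Unlearning

### A. Problem Formulation

Client $j$ requests the deletion of $\mathcal U_j\subset\mathcal D_j$. Write $\mathcal D^u=\mathcal D\setminus\mathcal U_j$.

**Definition 1.** (Unlearning Procedure) *A query at a point of $\mathbb R^d$ returns the value and gradient of every sample's loss there. A procedure with budget $N$ is a randomized algorithm that knows $\mathcal D_j$ and the parameters of (1), and works in two phases.*

1. *Before the request, it makes adaptive queries and stores anything it likes.*
2. *After the request, it queries one batch of points per round and then outputs a model $w^u$.*

*It queries at most $N$ points in total. Its error is the TV distance between the law of $w^u$ and the law of $\hat w^T$ trained on $\mathcal D^u$.*

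Error zero is exact unlearning as defined in [1]. The replay of Exact-Fun has budget $2T$. It takes at most $T-1$ rounds, because the gradients at $\hat w^0$ were obtained during training.

### B. Prescribing the Gradient on the Grid

We use the following theorem [20], [21]. Let $E\subset\mathbb R^d$ be closed and $M>0$. Suppose that $f:E\to\mathbb R$ and $F:E\to\mathbb R^d$ satisfy, for all $x,y\in E$,

$$f(y)\le f(x)+\tfrac12\langle F(x)+F(y),y-x\rangle+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|F(x)-F(y)\|^2.\tag{3}$$

Then some $\psi:\mathbb R^d\to\mathbb R$ with $M$-Lipschitz gradient has $\psi=f$ and $\nabla\psi=F$ on $E$.

A Lipschitz vector field is usually not a gradient. On the grid, this obstruction disappears for fields with small entries.

**Lemma 1.** *Let $E$ be closed. Let $F:E\to[-M/8,M/8]^d$ be $M/4$-Lipschitz and vanish on $E\setminus\mathbb Z^d$. Then some $\psi$ with $M$-Lipschitz gradient has $\psi=0$ and $\nabla\psi=F$ on $E$.*

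*Proof.* Take $f=0$ in (3). The last two terms sum to at least $\frac M8\|x-y\|^2$. If $x,y\in\mathbb Z^d$, the inner product term has absolute value at most $\frac M8\|x-y\|_1\le\frac M8\|x-y\|^2$. Otherwise one of $F(x),F(y)$ is zero, so the other has norm at most $\frac M4\|x-y\|$. The same bound follows. □

### C. The Replay Cannot Be Shortened

Put $k=d/2$. We first show that every rule transmits a weak sign pattern reliably.

**Lemma 2.** *For every rule there are $\bar x,\bar y\in\mathbb R$, $\beta\in(0,\frac12]$, $\delta\in(0,\rho\sqrt\beta/48]$ and $\gamma\in(0,\frac1{32}]$ such that $\gamma k\ge c\Lambda$ and, for all $b,v\in\{\pm1\}^k$,*

$$\Pr\big[\,|\langle v,\;q(\bar x\mathbf 1+\delta b)-\bar y\mathbf 1-\beta b\rangle|>\beta k/8\,\big]\le2e^{-\gamma k}.\tag{4}$$

*Proof.* Once $\bar x$ and $\delta$ are chosen, define $\bar y$ and $\beta$ by $\mathbb Eq(\bar x\pm\delta)=\bar y\pm\beta$.

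For nearest rounding, take $\bar x=1/2$ and any $0<\delta\le\rho/68$. Then $\beta=1/2$ and the inner product is zero. Take $\gamma=1/32$.

For the other rules, take $\delta=(\rho/48)^2$. It suffices for the bound on $\delta$ that $\beta\ge\delta$.

For stochastic rounding, take $\bar x=\delta$. Each coordinate is zero or Bernoulli with mean $2\delta$, so $\beta=\delta$. Bernstein's inequality gives (4) with $\gamma=\delta/262$.

In general, $\mathbb Eq(x)$ is nondecreasing and $\mathbb Eq(x)-x$ has period one. Hence $\mathbb Eq(x+\delta)-\mathbb Eq(x-\delta)$ is at most one and has average $2\delta$ over $x\in[0,1]$. Some $\bar x$ therefore has $\delta\le\beta\le1/2$. The sub-Gaussian tail bound gives (4) with $\gamma=\delta^2/(128(1+s)^2)$. □

**Theorem 1.** *Fix a rule, $\rho\in(0,1)$ and $n\ge2d$. Let $2\le T\le e^{c\Lambda}$ and $N\le e^{c\Lambda}$. There are an initial model and a finite family of instances, each consisting of $n$ $\rho$-regular losses and a request for $d/2$ samples, with the following property. Every procedure with budget $N$ satisfies, on some instance,*

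$$\Pr[\text{it uses at most }T-2\text{ rounds}]\le\text{error}+10e^{-c\Lambda}.\tag{5}$$

*Proof.* Put $\Gamma=\gamma k$, and choose $c$ so that $c\Lambda\le\Gamma/8$. We may assume $10e^{-\Gamma/8}<1$, since otherwise (5) is trivial. Let $m=\lceil e^{\Gamma/2}\rceil$.

*(i) Separated regions.* A random sign vector has inner product above $k/4$ with a fixed one with probability at most $e^{-k/32}$. Also $Tm\le e^{k/32}$. Greedy selection thus gives a set $\mathcal C\subset\{\pm1\}^k$ of $1+(T-1)m$ words with pairwise inner products at most $k/4$. Split it into layers $\mathcal C_0=\{b_0\}$ and $\mathcal C_1,\dots,\mathcal C_{T-1}$, the latter of size $m$. For $b\in\mathcal C$, define

$$B_b=\{y\in\mathbb Z^k:\ |\langle v,y-\bar y\mathbf 1-\beta b\rangle|\le\beta k/8\ \text{ for all }v\in\mathcal C\}.$$

If $y\in B_b$, $y'\in B_{b'}$ and $b\ne b'$, then

$$\|y-y'\|^2\ge\|y-y'\|_1\ge\langle b,y-y'\rangle\ge\beta k/2.\tag{6}$$

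Let $A_{a,b}=B_a\times B_b$, and call $a$ its *address*. Let $U_{a,b}$ be the open neighborhood of $A_{a,b}$ of radius $R=\sqrt{\beta k/8}$. By (6), these neighborhoods are disjoint. By (4),

$$\Pr[\,q(\bar x\mathbf 1+\delta(a,b))\notin A_{a,b}\,]\le4Tme^{-\Gamma}<1.\tag{7}$$

In particular, every $A_{a,b}$ is nonempty. Fix $\hat w^0\in A_{b_0,b_0}$.

*(ii) The hidden function.* For words $a,b,b'$, let $F=\delta(0,b'-b_0)$ on $A_{a,b}$ and $F=0$ outside $U_{a,b}$. The Lipschitz constant of $F$ is at most $2\delta\sqrt k/R\le\rho/8$, and its entries are at most $2\delta\le\rho/16$ in absolute value. Lemma 1 with $M=\rho/2$ gives a function $\psi_{a,b,b'}$ that vanishes, with its gradient, outside $U_{a,b}$. Fix these functions once.

A *table* $\pi$ assigns a word $\pi(a,b)\in\mathcal C_{t+1}$ to each $a\in\mathcal C_1$ and $b\in\mathcal C_t$, for $t\le T-2$. Put

$$\psi(w)=\langle\bar x\mathbf 1+\delta(0,b_0),w\rangle+\sum_{a,b}\psi_{a,b,\pi(a,b)}(w).$$

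A segment that leaves one neighborhood passes through a boundary point, where all summands have zero gradient. Splitting the segment there shows that $\nabla\psi$ is $\rho/2$-Lipschitz. The value and gradient of $\psi$ at any point depend on at most one entry of $\pi$.

*(iii) The data.* Client $j$ holds the $d$ losses $\|w\pm(n-k)\delta e_i\|^2/(2\eta)$, for $i\le k$. Each of the other $n-d$ samples has loss

$$\frac1\eta\Big(\frac12\|w\|^2-\frac{n-k}{n-d}\,\psi(w)\Big).$$

All these losses are $\rho$-regular. For $a\in\mathcal C_1$, the request deletes one sample from each pair of client $j$, keeping the one minimized at $(n-k)\delta a_ie_i$. Then

$$g_{\mathcal D^u}(w)=\nabla\psi(w)+\delta(a,0).$$

Define $b_{t+1}=\pi(a,b_t)$. The step map sends $\hat w^0$ to $\bar x\mathbf 1+\delta(a,b_0)$. It sends all of $A_{a,b_t}$ to $\bar x\mathbf 1+\delta(a,b_{t+1})$. By (7), the retrained model $\hat w^T$ lies in $A^*:=A_{a,b_{T-1}}$ except with probability

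$$4T^2me^{-\Gamma}\le8e^{-\Gamma/4}.\tag{8}$$

*(iv) The procedure cannot find $A^*$.* Draw a table $\pi'$, an address $a\in\mathcal C_1$ and words $b_t\in\mathcal C_t$ for $t\ge1$, independently and uniformly. Obtain $\pi$ from $\pi'$ by setting $\pi(a,b_t)=b_{t+1}$ for every $t\le T-2$.

Consider a hybrid execution. Its first phase is answered using $\pi'$. Round $i$ of its second phase is answered using $\pi'$ overwritten only at the entries $(a,b_t)$ with $t<i$. Stop it if it exceeds $N$ queries or $T-2$ rounds. Regard an output made after $r$ rounds as a point of round $r+1$.

Call a first-phase point a *hit* if it lies in a neighborhood with address $a$. Call a point of round $i$ a *hit* if it lies in $U_{a,b_t}$ for some $t\ge i$.

The first phase is independent of $a$. The points of round $i$ are independent of $(b_t)_{t\ge i}$, given $\pi'$, $a$ and the earlier words. Each point lies in at most one neighborhood. So each point is a hit with probability at most $1/m$, and some hit occurs with probability at most $(N+1)/m$.

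Without a hit, the hybrid and true executions agree, and an output made within $T-2$ rounds is outside $A^*$. By averaging, some fixed instance $(\pi,a)$ has

$$\Pr[\text{at most }T-2\text{ rounds and }w^u\in A^*]\le(N+1)/m\le2e^{-\Gamma/4}.$$

By (8), $\Pr[w^u\notin A^*]\le\text{error}+8e^{-\Gamma/4}$. Adding the two bounds proves (5). □

When $\Lambda$ is large, an exact procedure thus needs all $T-1$ rounds with probability close to one. A procedure that always saves a round has error close to one.

**Remark.** The request is encoded in a shift of $\delta\alpha$ per address coordinate. For nearest rounding, $\delta$ can be arbitrarily small. For the other rules it is $(\rho/48)^2$.

One deleted sample suffices if the first phase sees $\mathcal D_j$ only through its average loss. Give client $j$ the two losses $\|w\pm(n-1)\delta(a,0)\|^2/(2\eta)$, and replace the factor $\frac{n-k}{n-d}$ by $\frac{n-1}{n-2}$. The client's average loss does not depend on $a$, so the proof is unchanged.

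### D. Small Deletions Accumulate

With continuous noise, a sample of small influence stays hidden in the last iterate forever. We now show that on a grid it need not.

**Theorem 2.** *Fix an unbiased rule, $\rho\in(0,1)$, $\varepsilon\in(0,1]$ and $n\ge2$. Put $\Lambda'=\rho^4d/(1+s)^2$, and let $1\le T\le e^{c\Lambda'}$. There are an initial model, $n$ $\rho$-regular losses, and one sample whose deletion shifts the step map by a constant vector of norm $\varepsilon\alpha$, such that the laws of $\hat w^T$ with and without that sample have TV distance at least*

$$1-\frac{24(1+s)^2}{T\varepsilon^2}-Ce^{-c\Lambda'}.\tag{9}$$

*Proof.* We may assume that $\Lambda'$ exceeds a large constant. Let $k=\lfloor d/7\rfloor$ and $\delta=c_1\rho^2$, where the constant $c_1$ is fixed in step (ii). Split $w$ into blocks $w^{(1)},w^{(2)}$ of size $3k$, a block $w^{(3)}$ of size $k$, and unused coordinates. The first two blocks will store a running sum, and the third will sense the sample.

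*(i) Encoding a real number.* Greedy selection gives $2T+3$ vectors in $\{\pm1\}^k$ whose pairwise inner products are at most $k/20$ in absolute value. Index them by $|i|\le T+1$. Place the $i$-th vector in third number $i\bmod3$ of $\mathbb R^{3k}$, pad it with zeros, and call the result $v_i$. Any three consecutive $v_i$ have disjoint supports.

Put $\chi_i(\theta)=(1-|\theta-i|)_+$ and $\phi(\theta)=\sum_i\chi_i(\theta)v_i$. Define the statistics

$$P_i=\frac{\langle v_i,w^{(1)}\rangle}{\delta k},\qquad Q_i=\frac{\langle v_i,w^{(2)}\rangle}{\delta k},\qquad S=\frac{\langle\mathbf 1,w^{(3)}\rangle}{\delta k}.$$

Let $E_\theta$ be the set of $w\in\mathbb Z^d$ for which $|S|$ and all $|P_i-\chi_i(\theta)|$ and $|Q_i-\chi_i(\theta)|$ are at most $0.1$. On $E=\bigcup_{|\theta|\le T}E_\theta$, define

$$\omega_i=\frac{(P_i-\frac14)_+}{\sum_l(P_l-\frac14)_+},\qquad\Theta(w)=S+\sum_i\omega_i\,(i+Q_{i+1}-Q_{i-1}).\tag{10}$$

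On $E_\theta$ the denominator is at least $0.15$, and $\omega_i>0$ implies $|\theta-i|<1$. For such $i$ we have $i+\chi_{i+1}(\theta)-\chi_{i-1}(\theta)=\theta$. Hence $|\Theta-\theta|\le0.3$ on $E_\theta$.

*(ii) The loss.* On $E$, put $F(w)=\delta\,(\phi(\Theta(w)),\phi(\Theta(w)),0)$. For $w,w'\in E$, let $\zeta=\|w-w'\|_1/(\delta k)$. Each statistic differs by at most $\zeta$ between the two points.

Suppose that $\zeta<0.1$. Some $i_0$ has $P_{i_0}(w)\ge0.4$, and then $P_{i_0}(w')>1/4$. At both points, only the indices $i_0-1,i_0,i_0+1$ carry weight in (10). So $\Theta-i_0$ is given by the same expression in boundedly many bounded statistics, with denominator at least $0.15$. Therefore $|\Theta(w)-\Theta(w')|\le C\zeta$.

The curve $\phi$ is $\sqrt{2k}$-Lipschitz and has norm at most $\sqrt k$. Using the first fact when $\zeta<0.1$ and the second otherwise, we get

$$\|F(w)-F(w')\|^2\le C\delta^2k\zeta=C\delta\|w-w'\|_1\le C\delta\|w-w'\|^2.$$

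The entries of $F$ are at most $\delta$ in absolute value. For small enough $c_1$, Lemma 1 with $M=\rho$ gives $\psi$ with $\nabla\psi=F$ on $E$.

Give every sample the loss $(\frac12\|w\|^2-\psi(w))/\eta$. To one sample, add the term $-n\langle u,w\rangle/\eta$, where $u$ equals $\varepsilon/\sqrt k$ on the third block and zero elsewhere. The step map is $\nabla\psi+u$ with this sample and $\nabla\psi$ without it.

*(iii) The dynamics.* Suppose that $\hat w^t\in E$, and put $\theta_t=\Theta(\hat w^t)$. Consider the statistics of $\hat w^{t+1}$. By unbiasedness, the means of $P_i$ and $Q_i$ are within $1/20$ of $\chi_i(\theta_t)$. The mean $\nu$ of $S$ is $\nu_1:=\varepsilon/(\delta\sqrt k)\le1/20$ with the sample, and zero without it.

The sub-Gaussian tail bound and a union bound show that $\hat w^{t+1}\in E_{\theta_t}$ except with probability $CTe^{-c_2\Lambda'}$, for a universal $c_2>0$. The same calculation shows that $E_0$ is nonempty. Start at any $\hat w^0\in E_0$. Until the first failure, $|\theta_t|\le0.3(t+1)\le T$. For small enough $c$, no failure occurs in $T$ iterations except with probability $Ce^{-c\Lambda'}$.

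Before a failure, define from $\hat w^{t+1}$ the increment

$$X_t=S+\sum_i\omega_i\,\big(i+Q_{i+1}-Q_{i-1}-\theta_t\big).$$

If the first block violates the conditions of $E_{\theta_t}$, put all the weight in this formula on an integer nearest to $\theta_t$. In all iterations after a failure, put $X_t=\nu$.

The weights depend only on the first block, whose rounding is independent of the others. Whenever $|\theta_t-i|<1$, the disjoint supports give $\mathbb E(Q_{i+1}-Q_{i-1})=\theta_t-i$ exactly. Thus, given the past, $X_t$ has mean $\nu$ and variance at most $3(1+s)^2/(\delta^2k)$.

Without a failure, $\Theta(\hat w^T)-\theta_0=\sum_{t<T}X_t$. Consider the event that $\hat w^T\in E$ and $\Theta(\hat w^T)-\theta_0\ge T\nu_1/2$. By Chebyshev's inequality, it misidentifies each dataset with probability at most $12(1+s)^2/(T\varepsilon^2)+Ce^{-c\Lambda'}$. This proves (9). □

For Gaussian rounding, the chain rule for relative entropy and Pinsker's inequality bound the TV distance between the *entire transcripts* by $\varepsilon\sqrt T/(2s)$. For $s\ge1$, the last iterate in Theorem 2 therefore reveals the sample after the same order $s^2/\varepsilon^2$ of iterations as the transcript does. A dimension of order $(1+s)^2\rho^{-4}\log(2+s/\varepsilon)$ is enough.

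### E. Matching Upper Bounds

**Theorem 3.** *Let all losses be $\rho$-regular with $\rho\le1/4$. Let $w^*$ minimize the loss on $\mathcal D^u$, and put $D_0=\|\hat w^0-w^*\|/\alpha$. For every $T$, the following hold with one query per round.*

*(a) For nearest rounding, an exact procedure uses at most $7^d+\lceil\log_4(1+3D_0)\rceil$ rounds.*

*(b) For stochastic rounding, and for Gaussian rounding with $s\ge1$, retraining for only $\min(r,T)$ iterations has error at most*

$$\frac{Ce^{C\Lambda}}{r}\,\log\big(2d(1+s)(1+D_0)\big).$$

*Proof.* Write $g=g_{\mathcal D^u}$, so that $g(w^*)=w^*$.

(a) We have $\|\hat w^t-w^*\|\le4^{-t}D_0+\frac23\sqrt d$. This is at most $\sqrt d$ once $t\ge\log_4(1+3D_0)$. Unit cubes around the grid points of this ball fit in a ball of radius $1.5\sqrt d$, whose volume is at most $(1.5\sqrt{2\pi e})^d\le7^d$. Retrain, and query each distinct iterate only once.

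(b) Assume $r<T$. We couple the short run $Y_t$ with the last $r$ iterations $Y'_t$ of the full run. Put $h=g(Y_t)-g(Y'_t)$ and $\Delta_t=\|h\|$. Each rounding error has root mean square norm at most $\sqrt d(1+s)$. By contraction, $\mathbb E\Delta_0^2\le C(D_0^2+d(1+s)^2)$.

*Approach.* When both runs share $(V,Z)$, the difference $Y_{t+1}-Y'_{t+1}$ is a stochastic rounding of $h$. Its $i$-th coordinate has second moment at most $h_i^2+|h_i|$. Given the past,

$$\mathbb E\Delta_{t+1}^2\le\rho^2(\Delta_t^2+\sqrt d\,\Delta_t)\le\tfrac5{16}\Delta_t^2+\rho^4d.$$

Let $H=8\rho^4d+1/d$. The right side is at most $\Delta_t^2/2$ while $\Delta_t^2>H$. From a value $\Delta$, the runs therefore reach $\Delta_t^2\le H$ in expected time at most $3+\log_2(1+\Delta^2/H)$. They then attempt to merge.

*Merging under Gaussian rounding.* Couple $g(Y_t)+Z$ and $g(Y'_t)+Z'$ maximally, and share $V$. The overlap of the two Gaussians is at least $\frac12e^{-H/(4s^2)}\ge ce^{-C\Lambda}$.

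*Merging under stochastic rounding.* Keep sharing $V$. With probability at least $e^{-2\|h\|_1}\ge e^{-2\sqrt d\,\Delta_t}$, every coordinate with $|h_i|\le1/2$ is rounded identically in the two runs. Every other coordinate differs by at most $2|h_i|$. On this event $\Delta_{t+1}\le2\rho\Delta_t\le\Delta_t/2$, and the runs merge if $\Delta_t\le1/2$. Repeating this $O(\log2d)$ times merges them with probability at least $e^{-4\sqrt{dH}}\ge ce^{-C\Lambda}$.

*Repetition.* Given the state at the start of an attempt, we have $\mathbb E\Delta^2\le Cd(1+s)^2$ at its end. By Jensen's inequality, an attempt and the following approach take expected time $O(\log(2d(1+s)))$. The expected number of attempts is at most $Ce^{C\Lambda}$. Including the first approach, the expected merging time is at most $Ce^{C\Lambda}\log(2d(1+s)(1+D_0))$. Merged runs stay together, and Markov's inequality completes the proof. □

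For these three rules, Theorems 1 and 3 locate the horizon at $e^{\Theta(\Lambda)}$, up to the logarithmic factor. Below it, every round may be needed. Beyond it, the cost of unlearning with constant error stops growing with $T$.

## V. A Quadratic Example

The losses above are adapted to the grid. We now show that the obvious shortcut, stopping the replay when it rejoins the stored run, fails even on quadratics with a random grid.

In each iteration, shift the grid by an independent uniform offset and round to its nearest point. The rounding error is then exactly the uniform noise assumed in [1]. The original and retrained runs use the same initial model and the same offsets.

We use Kashin's theorem [25]: there is a universal $\kappa>0$ such that, for even $d$, $\mathbb R^d$ is an orthogonal sum of two subspaces on each of which $\|v\|_1\ge\kappa\sqrt d\,\|v\|$. Let $O$ be the reflection that equals $I$ on one subspace and $-I$ on the other. The losses

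$$l(w,z)=\frac1{2\eta}w^\top(I-\rho O)w-\langle z,w\rangle\tag{11}$$

are $\rho$-regular. A deletion shifts their step map by a constant vector $u$.

**Theorem 4.** *Let $\lambda=\kappa^2\rho^2d/128\ge2$. Consider any dataset with losses (11) and any request with $\|u\|_1\le\alpha$. Given the first iteration in which the two runs differ, the probability that they agree again by iteration $T$ is at most*

$$\lambda e^{-\sqrt\lambda/4}+Te^{-\lambda/8}.$$

*Proof.* The difference $v$ of the two models is an integer vector. The next difference $v'$ is a stochastic rounding of $h=\rho Ov+u$. Hence

$$\|v'\|^2\ge\sum_i\big(\lfloor|h_i|\rfloor^2+I_i\big),$$

where the $I_i$ are independent Bernoulli variables whose means are the fractional parts of the $|h_i|$. The mean $W$ of this sum is at least $\max(\|h\|_1,\|h\|^2/4)$. Chernoff's bound gives $\Pr[\|v'\|^2<W/2]\le e^{-W/8}$.

The vectors $v\pm Ov$ are twice the projections of $v$ onto the two subspaces. Therefore $\|v\|_1+\|Ov\|_1\ge\kappa\sqrt d\,\|v\|$. Suppose that $v\neq0$, and consider two cases.

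- If $\|v\|\le\kappa\sqrt d/2$, then $\|v\|_1\le\|v\|^2\le\kappa\sqrt d\,\|v\|/2$. It follows that $\|h\|_1\ge\sqrt{32\lambda}\,\|v\|-1\ge2\sqrt\lambda\,\|v\|$.
- Otherwise $\|h\|\ge\sqrt{32\lambda}-1$, and $\|h\|^2/4\ge2\lambda$.

In both cases $W\ge2\sqrt{\lambda\min(\|v\|^2,\lambda)}$.

At the first mismatch, $\|v\|^2\ge1$. Inductively, $i$ iterations later we have $\|v\|^2\ge\lambda^{1-2^{-i}}$, unless a step fails. Step $i$ fails with probability at most $\exp(-\lambda^{1-2^{-i}}/4)$. This is at most $e^{-\lambda/8}$ when $2^i\ge\log_2\lambda$. There are at most $\lambda$ earlier steps, each failing with probability at most $e^{-\sqrt\lambda/4}$. □

When $\rho^2d$ is large, one changed coordinate thus typically spreads and persists, however small the deletion that caused it.

## VI. Conclusion & Future Work

Rounding to a fixed grid makes gradient descent insensitive to most small changes, but it lets the remaining ones persist for a time exponential in the dimension. As a result, the full replay of Exact-Fun is worst-case optimal over that horizon, and last-iterate guarantees for continuous noise do not extend to rounded iterates.

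These bounds concern reproducing the output of the iteration (1). They do not apply to every learner. Stopping early shortens the replay, and independently redrawn grid offsets restore the logarithmic bound of Section III.

Three questions remain open. We do not know whether Theorem 3(b) can be made exact. For randomized rules, Theorem 2 handles tiny deletions but gives no round lower bound for them. Finally, Theorem 4 rules out rejoining but not every procedure, and a query lower bound for losses chosen independently of a random grid would be a natural next step.
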